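# When pre-training hurts every LoRA optimizer: optimal sample complexity via single-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nwemadji, Loureiro and Barbier showed that strong pre-training can keep low-rank adaptation (LoRA) in a long search phase under small-step SGD. We ask whether a better optimizer can remove such a delay, and prove that in general none can. We study a single-index model with $d\times d$ weights in which the frozen predictor enters the output additively. The optimizer is any one-pass procedure that sees prediction errors and rank-$R$ adapter gradients. Up to logarithms, the optimal sample complexity is $d/\big(\lambda_1^2+\sum_{k\ge2}\lambda_k^2(R/d)^k\big)$, where $\lambda_k$ measures the degree-$k$ signal in the residual left by pre-training. For a fixed task with $\lambda_1>0$ it is exactly $(1+o(1))\,d\log(d/R)/\lambda_1^2$. This yields an unconditional form of catastrophic overtraining. In a two-unit network, pre-training steadily improves the checkpoint but raises the cost of rank-one fine-tuning from $d\log d$ to about $d^3$ samples. Other activations give arbitrarily high powers of $d$. Full fine-tuning is unaffected, and transforming the labels removes the obstruction.

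## 1 Introduction

Low-rank adaptation [2] fine-tunes a frozen weight matrix $W$ by training the two factors of a rank-$R$ correction, $W+BA$. One would expect a better checkpoint to need less fine-tuning data. Experiments on language models show that longer pre-training can instead give worse fine-tuned models, an effect called *catastrophic overtraining* [3].

Nwemadji, Loureiro and Barbier [1] identified a mechanism for this effect in single-index models. Their pre-trained weight is $\mu$ times the target, and they linearize the small-step SGD dynamics of a rank-one adapter. The search phase lasts a time $\frac12\tau(\mu)\log d$, with $\tau(\mu)\sim(1-\mu)^{-2}$ as $\mu\to1$ for the linear activation. They also find that squaring the labels can shorten this phase, and that the rank does not affect its linearized rate.

These findings leave the main question open. A slow gradient flow might be repaired by a larger step or a preconditioner. Moreover, in the linear example the loss during the delay is already of order $(1-\mu)^2$. *Can better pre-training force LoRA to use far more data to reach a fixed accuracy, whatever the optimizer?*

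We answer this by computing the optimal sample complexity in a matrix version of the model. Our **main contributions** are the following.

- We give matching upper and lower bounds over all one-pass LoRA optimizers, with no limit on time or memory (Theorems 1 and 2). The relevant object is the *residual* of the checkpoint. Its first-order signal is available at every rank, whereas its signal of order $k\ge2$ is attenuated by $(R/d)^k$.

- We prove catastrophic overtraining for every such optimizer (Theorem 3). The loss stays on a plateau of constant height for about $\min\{d/(1-\mu)^2,\ d^{k+1}/R^k\}$ samples, and this is tight. Without pre-training, $O(d\log d)$ samples suffice.

- We show that label squaring achieves what no optimizer can on the original labels. For the quadratic activation it restores a cost of $O(d\log d)$ at every checkpoint (Corollary 4).

**Additional related work.** The information exponent governs online SGD in single-index models [4], and the generative exponent governs statistical-query and low-degree algorithms [5]. We use the coefficients and the likelihood expansion of [5]. For LoRA, Dayi and Chen [6] prove convergence of online SGD, Duranthon *et al.* [7] characterize the empirical risk minimizer in an attention model, and [8] gives minimax rates for estimators that see whole samples. The analyses of overtraining in [1, 3, 9] concern particular training procedures.

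Lower bounds for adaptive measurements are known for eigenvector approximation [10], matrix recovery [11] and compressed PCA [12]. A sharp $d\log d$ transition is known for Oja's algorithm [13]. The closest technique is the information recursion of Rajaraman *et al.* [14] for ridge bandits, which we adapt in App. D. For signals of order $k\ge2$ that recursion falls short by a factor $d/R$. We close the gap using van Handel's subgaussian comparison theorem [15] and the coupling of Hua, Song and Tudose [16]. Chen and Sanz-Alonso [17] used this coupling to control moment tensors. Here we apply it to a posterior that evolves under adaptive queries.

## 2 Setting

Let $a,b$ be independent and uniform on $\mathbb S^{d-1}$, and put $W_\star=ab^\top$. An input $X\in\mathbb R^{d\times d}$ has independent standard Gaussian entries, and its label is drawn as

$$y\sim\mathcal N(\phi(z),s^2),\qquad z=\langle W_\star,X\rangle,\qquad s\ge0. \tag{1}$$

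The student consists of a frozen predictor $\phi_0(z)$ and two adapted units:

$$f(X)=\phi_0(z)+\langle B_1A_1,X\rangle+\sigma\big(\langle B_2A_2,X\rangle\big). \tag{2}$$

Here $B_j\in\mathbb R^{d\times R}$, $A_j\in\mathbb R^{R\times d}$, and $\sigma$ is differentiable. For $\phi_0(z)=\mu z$, the first unit has weight $\mu W_\star+B_1A_1$, which is the pre-training model of [1].

### 2.1 One-pass optimizers

At step $t$, an *optimizer* chooses the four factors as an arbitrary, possibly random, function of its past observations. A fresh sample $(X_t,y_t)$ is drawn, and the optimizer observes

$$y_t-f(X_t)\qquad\text{and}\qquad\nabla_{B_1,A_1,B_2,A_2}\,f(X_t). \tag{3}$$

It knows $\phi,\phi_0,\sigma$ and $s$. The class includes SGD, Adam and preconditioned methods, with any mini-batches, schedules, normalization or restarts. The optimizer does not read the raw labels or the frozen weights. Some such restriction is necessary, because an unrestricted learner can discard the checkpoint.

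Let $m_t^2$ be the squared length of the projection of $a$ on the column span of $[B_1,B_2]$ at step $t$, plus that of $b$ on the span of the rows of $A_1,A_2$. Random factors have $m_t^2$ of order $R/d$.

Fix $\eta\in(0,1/2)$. The *sample complexity* $n_\star$ is the least $n$ for which some optimizer, after $n$ steps, returns unit vectors with $|\hat a\cdot a|\,|\hat b\cdot b|\ge1-\eta$ with probability at least $1-\eta$.

### 2.2 Hermite expansion of the residual

Let $\rho=y-\phi_0(z)$ be the residual of the checkpoint, and let $h_k$ be the orthonormal Hermite polynomials. Define

$$\zeta_k(\rho)=\mathbb E[h_k(z)\mid\rho],\qquad\lambda_k^2=\mathbb E\,\zeta_k(\rho)^2\le1 .$$

The *generative exponent* $k_\star$ of the residual is the least $k\ge1$ with $\lambda_k>0$. The signal available at rank $R$ is

$$\Lambda(R)=\lambda_1^2+\sum_{k\ge2}\lambda_k^2\,(R/d)^k. \tag{4}$$

Theorems 1 and 2 hold for any residual that is conditionally independent of $X$ given $z$.

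## 3 Main results

### 3.1 Escaping time

In the first theorem the law of $(z,\rho)$ may depend on $d$, so it covers checkpoints arbitrarily close to convergence.

**Theorem 1 (Optimal sample complexity).** *Fix $\kappa\in(0,1)$. Assume $1\le R\le d^{1-\kappa}$ and $\Lambda(R)\ge d^{-1/\kappa}$, and put $r=R+\log d$. There are $c,C>0$, depending only on $\kappa$ and $\eta$, such that:*

1. *If $n=o(d/\Lambda(r))$, every optimizer satisfies $\max_{t\le n+1}m_t^2\le Cr/d$ with probability $1-o(1)$.*
2. *For large $d$,*
$$\frac{c\,d}{\Lambda(r)}\le n_\star\le\frac{C\,d\log d}{\Lambda(R)}.$$

*In particular, $n_\star$ equals $d/\Lambda(R)$ up to powers of $\log d$.*

For a fixed task the answer is sharper.

**Theorem 2 (Fixed task).** *Suppose the law of $(z,\rho)$ does not depend on $d$.*

1. *If $k_\star=1$ and $R=o(d)$, then $n_\star=(1+o(1))\,\dfrac{d\log(d/R)}{\lambda_1^2}$.*
2. *If $2\le k_\star<\infty$ and $\log d\le R\le d^{1-\kappa}$, then $n_\star=\Theta\big(d\,(d/R)^{k_\star}\big)$.*

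**Remark.** At bounded rank, residuals with $k_\star=1,2,3,\dots$ cost about $d,d^3,d^4,\dots$ samples. When $k_\star=1$ the rank enters only through a logarithm, which agrees with the linearized analysis of [1]. In that case the optimal constant is attained by constant-step SGD on a transformed residual, followed by a short spectral step. When $k_\star\ge2$ the rank matters polynomially.

The main difficulty is Theorem 1(1). Well before $d/\Lambda$ samples, the optimizer may hold much more than $r$ nats of information about $(a,b)$. We must show that it cannot turn this information into a direction. To do so we prove that a slightly modified posterior stays subgaussian. Under a subgaussian law, each tensor power of the parameter splits into a projected Gaussian chaos and a remainder. The remainder is too small to detect, so we delete it from the likelihood. The chaos moves each exponential moment of the posterior so slowly that a union bound over all directions closes the induction.

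The lower bounds are proved in Apps. A–D and the upper bounds in App. E.

### 3.2 Well-specified network

Consider the teacher $\phi(z)=z+\sigma(z)$ and the checkpoint $\phi_0(z)=\mu z$, so that

$$f(X)=\langle\mu W_\star+B_1A_1,X\rangle+\sigma\big(\langle B_2A_2,X\rangle\big).$$

Rank-one adapters represent this teacher exactly. Gradient flow of the first unit on the source task $y=z$, started at zero and run for time $T$, gives $\mu=1-e^{-T}$.

Assume that $s>0$, that $\sigma$ has polynomial growth, and that the residual at $\mu=1$ has generative exponent $k\ge2$. Then $\mathbb E[z\sigma(z)]=0$. The excess risk $\mathcal R=\mathbb E_X(f(X)-\phi(z))^2$ of the checkpoint is $(1-\mu)^2+\mathbb E(\sigma(z)-\sigma(0))^2$. Pre-training therefore improves both the source loss and the downstream loss.

**Theorem 3 (Catastrophic overtraining).** *Let $R\le d^{1-\kappa}$, let $\mu\in[0,1]$ depend arbitrarily on $d$, and put*

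$$N(\mu)=\min\Big\{\frac d{(1-\mu)^2},\ \frac{d^{k+1}}{R^k}\Big\}.$$

1. *With probability $1-o(1)$, every optimizer has $\mathcal R\ge(1-o(1))\operatorname{Var}\sigma(z)$ throughout its first $N(\mu)/\log^{k+1}d$ steps.*
2. *Some optimizer reaches $\mathcal R\le\eta$, with probability at least $1-\eta$, in $O(N(\mu)\log d)$ steps.*
3. *At full rank $R=d$, the same accuracy is reached in $O(d)$ steps for every $\mu$.*

The proof is in App. F. The adapter can locate $W_\star$ cheaply only through the linear part of the residual, and this is the part that pre-training removes.

**(a) Quadratic activation.** For $\sigma(z)=z^2$, symmetry gives $\lambda_1=0$ at $\mu=1$, while $\mathbb E[h_2(z)\rho]>0$. Hence $k=2$. At rank one the cost is $\min\{de^{2T},d^3\}$ up to logarithms. It grows exponentially with the pre-training time until it saturates.

**(b) Higher exponents.** Smooth bounded activations exist for every $k$ [5]. The gap between no pre-training and converged pre-training can therefore be any power of $d$. The gap to full fine-tuning also holds for efficient algorithms. At $\mu=1$, the polynomial-time estimator of [5], run in dimension $d^2$, uses $O(d^k)$ samples. This beats every LoRA optimizer with $R\le d^{1/k-\epsilon}$.

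**(c) Linear teacher.** For comparison, take $\phi(z)=z$ and a fixed $\mu<1$, as in the first example of [1]. Theorem 2 gives

$$n_\star=(1+o(1))\Big(1+\frac{s^2}{(1-\mu)^2}\Big)\,d\log(d/R).$$

With label noise, the factor $(1-\mu)^{-2}$ is thus a real cost in data. Without noise, the best optimizer removes it.

### 3.3 Label transformations

**Corollary 4.** *In Theorem 3 take $\sigma(z)=z^2$. If the labels are squared in a first stage and restored in a second, then $O(d\log(d/R))$ samples suffice to reach $\mathcal R\le\eta$ with probability at least $1-\eta$, uniformly in $\mu\in[0,1]$.*

The two-stage scheme proposed in [1] can thus save a factor of about $(d/R)^2$ over every optimizer that keeps the original labels. Halving the checkpoint, as in shrink-and-perturb [19], also works, by Theorem 3(2). So does initializing from its singular vectors, as in PiSSA [20], since these are $\pm a$ and $\pm b$ when $\mu>0$.

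**Discussion.** In this model, overtraining destroys information that adapter gradients would otherwise carry, so tuning the optimizer cannot cure it. The results assume Gaussian matrix inputs, a rank-one teacher and a single pass. They also use the additive form (2). An adapter inside a nonlinear pre-trained unit can learn about $z$ through the derivative of that unit, and we claim no polynomial lower bound in that case. Finally, the upper bound for signals of order $k\ge2$ uses exhaustive search.

## A Recap setting

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_j$ for an $L^j$ norm, and $\nu(F)=\int F\,d\nu$. Constants $c,C$ depend only on fixed parameters, and $d$ is large.

### A.1 Reduction to sketches

Let $U_t,V_t$ each have $2R$ orthonormal columns, with spans containing the columns of $B_1,B_2$ and the rows of $A_1,A_2$ respectively. The observations (3) are functions of

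$$(\rho_t,\ U_t^\top X_t,\ X_tV_t).$$

It suffices to prove the lower bounds for *sketching algorithms*, which choose $U_t,V_t$ from the past and see this triple. In the lower bounds we use the following conventions.

- We rename $2R$ as $R$ and fix the random seed.
- We put $m_t^2=|U_t^\top a|^2+|V_t^\top b|^2$, which can only increase $m_t$.
- The final estimate counts as the choice at step $n+1$.

Conversely, an optimizer that keeps $B_2=0$ sees $B_1^\top X$ and $XA_1^\top$. It can compute $\rho$ from the prediction error, since $\langle B_1A_1,X\rangle=\langle A_1,B_1^\top X\rangle$. The upper bounds use only these observations.

Under the assumptions of Theorem 1, fix an integer $K$ with $K\kappa/2\ge2+1/\kappa$. Then

$$\sum_{k>K}q^k\le d^{-2-1/\kappa}\qquad\text{for }q\le d^{-\kappa/2}. \tag{5}$$

The terms $k>K$ of (4) are therefore negligible, and $\Lambda(2r)\le C\Lambda(r)\le C'\Lambda(R)\log^Kd$. In particular, renaming $2R$ as $R$ changes only constants.

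### A.2 Hermite expansion of the likelihood

Complete $U_t$ to an orthogonal matrix $[U_t,U_t^\perp]$. The sketch is equivalent to the standard Gaussian vector $G_t=(U_t^\top X_t,\ V_t^\top X_t^\top U_t^\perp)$. Its covariance with $z_t$ is

$$w_t=\big((U_t^\top a)\,b^\top,\ (V_t^\top b)\,a^\top U_t^\perp\big),\qquad|w_t|\le m_t.$$

Under the *null law* $\mathbb P_0$, the parameter $(a,b)$ and all the $\rho_t$ and $G_t$ are independent, with their usual marginals.

Define the Hermite tensors $H_k(G)=\mathbb E_{G'}(G+iG')^{\otimes k}/\sqrt{k!}$, where $G'$ is an independent standard Gaussian. For tensors $F_k$, the variables $\langle H_k(G),F_k\rangle$, $k\ge1$, are centered and orthogonal, with $L^2$ norms at most $|F_k|$. We also use Gaussian hypercontractivity: $\|P\|_j\le j^{k/2}\|P\|_2$ for polynomials $P$ of degree at most $k$ and $j\ge2$.

Given $z$, the sketch has law $\mathcal N(zw,I-ww^\top)$. For $|w|<1$, Mehler's formula gives its density relative to the standard Gaussian as $\sum_kh_k(z)\langle H_k(G),w^{\otimes k}\rangle$, with convergence in $L^2$. Averaging over $z$ given $\rho$ yields the likelihood ratio of one observation:

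$$\ell_w(\rho,G)=1+\sum_{k\ge1}\zeta_k(\rho)\,\langle H_k(G),w^{\otimes k}\rangle. \tag{6}$$

## B A Gaussian coupling

We use three known results. In each, $g$ is a standard Gaussian vector.

- **[15, Theorem 1.1].** Let $Y$ be centered, with $\mathbb P(|u\cdot Y|>t)\le2e^{-t^2/2}$ for all unit $u$ and $t\ge0$. Then $\mathbb EF(Y)\le\mathbb EF(c_0g)$ for all convex $F$, where $c_0$ is universal.
- **[16, Proposition 3.3].** Let $Y$ be centered and finitely supported, with $\mathbb EF(Y)\le\mathbb EF(g/2)$ for all convex $F$. There is a coupling with $\mathbb E[g\mid Y]=Y$ in which each conditional law of $g$ has a log-concave density relative to the standard Gaussian. The coupling is specified by the unique maximizer of a strictly concave function, so it depends measurably on the law of $Y$.
- **[18, Theorem 5.1].** If $Y$ has a log-concave density relative to the standard Gaussian, then $\mathbb E|u\cdot(Y-\mathbb EY)|^j\le\mathbb E|u\cdot g|^j$ for all $u$ and $j\ge1$.

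**Lemma 5.** *Let $\pi'$ be a measure on $\{\pm1\}^{2d}$ with $\pi'(e^{\xi\cdot\theta})\le e^{16|\xi|^2}$ for all $\xi$. There are a universal $\beta$ and a probability law $Q$ of $(\theta,g,g')$ such that $g$ is standard Gaussian, $g'$ is an independent standard Gaussian, and the law of $\theta$ dominates $\pi'/2$. Moreover, the tensors*

$$T_k(\theta)=\beta^k\,\mathbb E\big[(g+ig')^{\otimes k}\mid\theta\big]$$

*have the following properties for fixed $k$ and $j\ge2$.*

1. *For every $\theta$ in the support of $Q$,*
$$T_1=\theta,\qquad|T_k-\theta^{\otimes k}|^2\le Cd^{k-1},\qquad\mathbb E[|g|^j\mid\theta]\le Cd^{j/2}.$$
2. *Let $\nu=\varphi(\theta)Q$, where $\varphi\ge0$, $Q(\varphi)\le1$ and $Q(\varphi^2)\le e^{Cx}$ for some $x\ge2$. Then*
$$\|P(g)\|_{L^j(\nu)}\le C'x^{k/2}\|P\|_2,\qquad|\nu(\psi\otimes T_k)|\le C'x^{k/2},$$
*for every polynomial $P$ of degree at most $k$ and every tensor-valued $\psi(\theta)$ with $|\psi|\le1$.*

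*Proof.* The mass of $\pi'$ is at most one. Symmetrize it and put the missing mass at $0$. The resulting law is centered, and its one-dimensional tails are at most $2e^{-t^2/64}$. Apply the first two results to couple $\theta/\beta$ with $g$, where $\beta=2\sqrt{32}\,c_0$.

Write $\beta(g+ig')=\theta+\Delta$. Given $\theta$, the vector $\Delta$ is centered. By the third result, its one-dimensional projections have bounded moments of each order. Hence $\mathbb E[|\Delta|^j\mid\theta]\le Cd^{j/2}$, which gives the first and third claims of (1).

For any measure $\nu$, Cauchy–Schwarz applied to each coordinate of $\psi$ gives

$$|\nu(\psi\otimes Y)|^2\le\nu(|\psi|^2)\,\sup_{|u|=1}\nu\big(|\langle u,Y\rangle|^2\big). \tag{7}$$

Expand $(\theta+\Delta)^{\otimes k}-\theta^{\otimes k}$. Up to a permutation of factors, each term is $\psi\otimes\Delta$ with $\mathbb E[|\psi|^2\mid\theta]\le Cd^{k-1}$. Applying (7) to the conditional law completes (1).

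For (2), let $x'$ be the exponent conjugate to $x$. Interpolation gives $\|\varphi\|_{x'}\le\|\varphi\|_2^{2/x}\le C'$. By Hölder's inequality, $\|P\|_{L^j(\nu)}\le C'\|P\|_{jx}$, and hypercontractivity gives the first bound. Since $T_k=\beta^k\sqrt{k!}\,\mathbb E[H_k(g)\mid\theta]$, Jensen's inequality then gives $\nu(\langle u,T_k\rangle^2)\le C'x^k$ for unit tensors $u$. Apply (7) again. ∎

## C The search phase: proof of Theorem 1(1)

We may assume $1\le n\le d^{1+1/\kappa}$.

### C.1 Prior and clipping

It suffices to treat $(a,b)=\theta/\sqrt d$, where $\theta$ has the uniform law $\pi$ on $\{\pm1\}^{2d}$. Indeed, independent Haar rotations $O_1,O_2$ turn this prior into the spherical one. Given the rotations, a sketching algorithm for $X$ is a sketching algorithm for $O_1^\top XO_2$.

Put $q=C_0r/d$, where $C_0$ depends only on $\kappa$ and is chosen in C.5. Then $q\le d^{-\kappa/2}$. Define

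$$c_t(\theta)=\mathbf 1\{m_t^2\le q\}\,d^{-1/2}\,(U_t^\top a,\ V_t^\top b)\in\mathbb R^{2R},\qquad|c_t|^2\le q/d.$$

Let $\mathsf S_t$ be the linear contraction from $\mathbb R^{2R}\otimes\mathbb R^{2d}$ to the sketch space given by

$$\mathsf S_t\big((c,c')\otimes(u,u')\big)=\big(c\,u'^\top,\ c'\,u^\top U_t^\perp\big).$$

Then $\bar w_t=\mathsf S_t(c_t\otimes\theta)$ equals $w_t$ if $m_t^2\le q$, and equals $0$ otherwise.

Let $\bar{\mathbb P}$ be the *clipped law*, whose one-step likelihood ratios are $\ell_{\bar w_t}$. It agrees with the true law until the first step with $m_t^2>q$. Hence the event

$$\mathcal A=\Big\{\max_{t\le n+1}m_t^2>q\Big\}$$

has the same probability under both laws.

### C.2 A surrogate experiment

We now construct likelihood ratios $\tilde\ell_t$ recursively. They define a law $\tilde{\mathbb P}$. Put

$$L_t=\prod_{j\le t}\tilde\ell_j,\qquad Z_t(\xi)=\pi\big(L_t\,e^{\xi\cdot\theta}\big).$$

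Let $\mathcal S$ be a $\frac12$-net of $\mathbb S^{2d-1}$ with at most $5^{2d}$ points, and set

$$\Xi=\{0\}\cup\big\{2^{j+1}u:\ u\in\mathcal S,\ 0\le j\le\lceil\log_2\sqrt{2d}\,\rceil\big\}.$$

This set has at most $e^{4d}$ points, all with $|\xi|^2\le32d$. Let $\tau$ be the first $t$ at which $Z_t(\xi)>e^{r+|\xi|^2}$ for some $\xi\in\Xi$. Since $Z_0(\xi)\le e^{|\xi|^2/2}$, we have $\tau\ge1$. For $t<\tau$,

$$Z_t(\xi)\le e^{r+4+16|\xi|^2}\qquad\text{for all }\xi\in\mathbb R^{2d}. \tag{8}$$

For $|\xi|\le\sqrt{2d}$ this follows from convexity, because the ball of radius $2^j$ lies in the convex hull of $2^{j+1}\mathcal S$. For larger $\xi$, use $Z_t(\xi)\le Z_t(0)e^{|\xi|\sqrt{2d}}$.

If $t\le\tau$, then (8) lets us apply Lemma 5 to $e^{-r-4}L_{t-1}\pi$. Using its tensors, set

$$F_k=\mathsf S_t^{\otimes k}\big(c_t^{\otimes k}\otimes T_k\big),\qquad D=\sum_{k=1}^K\zeta_k(\rho_t)\langle H_k(G_t),F_k\rangle,\qquad\tilde\ell_t=\frac{(1+D)_+}{\mathbb E_G(1+D)_+}.$$

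In $F_k$, the $j$-th copy of $c_t$ is paired with the $j$-th factor of $T_k$. The denominator of $\tilde\ell_t$ is at least one. If $t>\tau$ or $L_{t-1}(\theta)=0$, set $\tilde\ell_t=\ell_{\bar w_t}$.

**Lemma 6.** *The laws of $\theta$ and the first $n$ observations under $\bar{\mathbb P}$ and $\tilde{\mathbb P}$ are at total variation distance $o(1)$.*

*Proof.* Fix $\theta$ and a history at which the two likelihood ratios differ, and write $\ell=\ell_{\bar w_t}$. Lemma 5(1) gives $F_1=\bar w_t$ and $|F_k-\bar w_t^{\otimes k}|^2\le Cq^k/d$. By (5) and (6),

$$\|\ell-1-D\|_2^2\le C\Lambda(r)/d+d^{-2-1/\kappa}=o(1/n).$$

Also $|F_k|\le Cq^{k/2}$ and $\|\zeta_k\|_j\le\|h_k\|_j$. Hence $\|D\|_j\le C_j\sqrt q$ for each fixed $j$, and $\mathbb P_0(D<-1/2)$ is smaller than any power of $1/d$. Pointwise,

$$\big(\sqrt\ell-\sqrt{(1+D)_+}\big)^2\le2(\ell-1-D)^2+(\ell+1)\mathbf 1\{D<-1/2\}.$$

Since $\|\ell\|_2\le2$, the right side has mean $o(1/n)$. For each $\rho$, the function $\sqrt\ell$ is a unit vector in $L^2(G)$, so normalizing $\sqrt{(1+D)_+}$ at most doubles their distance.

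Each step therefore has Hellinger affinity $1-o(1/n)$, uniformly in $\theta$ and the history. The affinity of the two joint laws is then $1-o(1)$. ∎

### C.3 One step of the posterior

The residuals are i.i.d., with the same law under $\mathbb P_0$ and $\tilde{\mathbb P}$. Put

$$\Omega_t=\zeta_1(\rho_t)^2+\sum_{k=2}^K\zeta_k(\rho_t)^2q^k,$$

so that $\mathbb E\Omega_t\le C\Lambda(r)$. By Markov's inequality and the bounded moments of the $\zeta_k$, with probability $1-o(1)$,

$$\sum_{t\le n}\Omega_t=o(d),\qquad\max_{t\le n,\ k\le K}|\zeta_k(\rho_t)|\le q^{-1/4}. \tag{9}$$

In C.3 and C.4 we condition on residuals satisfying (9).

Fix $\xi\in\Xi$. Put $x=r+|\xi|^2$ and $\bar Z_t=1+Z_t(\xi)$. Let $p$ be the least even integer with $p\ge20d/x$. Then

$$20d\le px\le Cd,\qquad pq\le C,\qquad p=o(d).$$

**Lemma 7.** *For $t\le\min(n,\tau)$, we have $\mathbb E_G(\bar Z_t/\bar Z_{t-1})^p\le\exp(C\Omega_t+p/n)$.*

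*Proof.* Let $\nu=e^{\xi\cdot\theta}L_{t-1}\pi/\bar Z_{t-1}$, extended to $(\theta,g,g')$ through the coupling $Q$. Its mass is at most one, and its density satisfies $\varphi\le2e^{r+4+\xi\cdot\theta}$. By (8),

$$Q(\varphi^2)=\nu(\varphi)\le2e^{r+4}Z_{t-1}(2\xi)\le e^{Cx},$$

so Lemma 5(2) applies.

Let $J$ be a large even constant. Since $\tilde\ell_t\le(1+D)_+\le1+D+D^J$,

$$0\le\bar Z_t/\bar Z_{t-1}=1+\nu(\tilde\ell_t-1)\le1+\nu(D)+\nu(D^J). \tag{10}$$

*The main term.* Lemma 5(2) gives $|\nu(F_k)|\le C(qx/d)^{k/2}\le C(q/p)^{k/2}$. For $2\le j\le p$, hypercontractivity in $G$ yields

$$\frac{ep}j\,\|\nu(D)\|_j\le C\,\frac pj\sum_{k=1}^K|\zeta_k|\Big(\frac{jq}p\Big)^{k/2}\le\frac{\alpha_1}{\sqrt j}+\alpha_2,$$

where $\alpha_1=C|\zeta_1|$ and $\alpha_2=C\sum_{k=2}^K|\zeta_k|q^{k/2}$. We used $pq\le C$ for $k=1$, and $j\le p$ for $k\ge2$. By (9), $\alpha_2\le1/4$.

We use the inequality $\sum_{j\ge2}(u/\sqrt j)^j\le2(e^{u^2}-1)\le e^{2u^2}-1$ for $u\ge0$. To see it, bound the term $j=2l$ by $u^{2l}/l!$, and each odd term by the average of the two neighbouring bounds. Since $\nu(D)$ is centered and $\binom pj\le(ep/j)^j$, the binomial expansion gives

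$$\mathbb E_G(1+\nu(D))^p\le1+\sum_{j\ge2}\Big[\Big(\frac{2\alpha_1}{\sqrt j}\Big)^j+(2\alpha_2)^j\Big]\le e^{8\alpha_1^2}+8\alpha_2^2\le e^{C\Omega_t}. \tag{11}$$

*The positivity correction.* Put $v=\beta\,\mathsf S_t(c_t\otimes(g+ig'))$. With inner products extended bilinearly,

$$\langle H_k(G),F_k\rangle=\mathbb E\big[\langle G+iG',v\rangle^k\mid G,\theta\big]/\sqrt{k!}.$$

Define the seminorm $\mathsf N(G)=\|\langle G,v\rangle\|_{L^{KJ}(\nu)}$. The inequalities of Jensen and Minkowski give

$$\|\langle H_k(G),F_k\rangle\|_{L^J(\nu)}\le\mathbb E_{G'}\big(\mathsf N(G)+\mathsf N(G')\big)^k. \tag{12}$$

By Lemma 5(1), $\mathbb E\,\mathsf N(G)\le C\|\,|v|\,\|_{L^{KJ}(\nu)}\le C\sqrt q$.

For $|G|=1$ we have $\langle G,v\rangle=\beta\,c_t^\top M(g+ig')$, where the matrix $M=\mathsf S_t^*G$ satisfies $|M|\le1$. Applying Lemma 5(2) to the rows $M_l$ of $M$ gives

$$\|\,|Mg|\,\|_{L^{KJ}(\nu)}^2\le\sum_l\|M_l\cdot g\|_{L^{KJ}(\nu)}^2\le Cx,$$

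and the same bound holds for $g'$. Thus $\mathsf N$ is $C\sqrt{qx/d}$-Lipschitz. Gaussian concentration now gives

$$\|\mathsf N\|_{KJp}\le C\sqrt q+C\sqrt{pqx/d}\le C\sqrt q.$$

By (9) and (12), $\|\nu(D^J)\|_p\le(C_Jq^{1/4})^J$. This is at most $1/n$ for a large enough constant $J$.

Since $\|1+\nu(D)\|_p\ge1$, the lemma follows from (10), (11) and Minkowski's inequality. ∎

### C.4 The posterior stays subgaussian

Iterating Lemma 7 gives $\mathbb E_0(\bar Z_{n\wedge\tau}/\bar Z_0)^p\le e^d$. If $\tau\le n$ and $\xi$ causes the stop, then $\bar Z_\tau/\bar Z_0\ge\frac12e^{r+|\xi|^2/2}\ge e^{x/2}$. By Markov's inequality, this has null probability at most $e^{d-px/2}\le e^{-9d}$. A union bound over $\Xi$ gives $\mathbb P_0(\tau\le n)\le e^{-5d}$.

The density of the first $t$ observations under $\tilde{\mathbb P}$, relative to $\mathbb P_0$, is $Z_t(0)$. The moment bound at $\xi=0$ gives $\|Z_{n\wedge\tau}(0)\|_2\le2e^{d/2}$. By Cauchy–Schwarz, $\tilde{\mathbb P}(\tau\le n)\le2e^{-2d}$. Removing the conditioning on (9), we get $\tilde{\mathbb P}(\tau\le n)=o(1)$.

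### C.5 Conclusion

Let $\Pi$ be the rank-$2R$ projection $U_tU_t^\top\oplus V_tV_t^\top$, so that $|\Pi\theta|^2=d\,m_t^2$. On $\{\tau\ge t\}$, average (8) at time $t-1$ over $\xi=\Pi g/8$, with $g$ standard Gaussian. This gives

$$\pi\big(L_{t-1}\,e^{d\,m_t^2/128}\big)\le e^{r+4}\,2^R.$$

Therefore $\tilde{\mathbb P}(m_t^2>q,\ \tau\ge t)\le\exp(2r+4-C_0r/128)$. Since $r\ge\log d$ and $n\le d^{1+1/\kappa}$, the sum over $t\le n+1$ is $o(1)$ for a large $C_0=C_0(\kappa)$. Thus $\tilde{\mathbb P}(\mathcal A)=o(1)$. Lemma 6 and C.1 transfer this bound to the true law. ∎

## D The sharp constant: lower bound in Theorem 2(1)

We follow the information recursion of [14] and keep track of constants. The prior is now spherical. Fix $\epsilon\in(0,1/3)$.

Put $u=\ell_w-1$. By (6), $u/|w|$ is within $O(|w|)$ in $L^2$ of $\zeta_1(\rho)$ times an independent standard Gaussian. For $u\ge-1$,

$$(1+u)\log(1+u)\le u+\tfrac12u^2\big(1+\min(|u|,1)\big).$$

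By uniform integrability, there is $q_0\in(0,1/2)$ such that

$$\mathbb E_0[\ell_w\log\ell_w]\le\tfrac12(1+\epsilon)\lambda_1^2|w|^2\qquad\text{for }|w|^2\le q_0.$$

Let $\bar{\mathbb P}$ give a null observation whenever $m_t^2>q_0$. Let $I_t$ be its relative entropy with respect to $\mathbb P_0$, on the parameter and the first $t$ observations. The chain rule gives

$$I_t-I_{t-1}\le\tfrac12(1+\epsilon)\lambda_1^2\,\bar{\mathbb E}\,m_t^2.$$

Write a standard Gaussian vector as its length times $a$, and apply Jensen's inequality to the squared length. Doing the same for $b$ gives

$$\mathbb E_0\exp\big((1-\epsilon)\,d\,m_t^2/2\big)\le\epsilon^{-R}. \tag{13}$$

The Donsker–Varadhan inequality then yields $\frac12(1-\epsilon)d\,\bar{\mathbb E}m_t^2\le I_{t-1}+R\log(1/\epsilon)$. Solving the recursion,

$$I_n\le R\log(1/\epsilon)\,\exp\Big(\frac{1+\epsilon}{1-\epsilon}\cdot\frac{n\lambda_1^2}d\Big).$$

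For $n\le(1-3\epsilon)\,d\log(d/R)/\lambda_1^2$, this is at most $CR(d/R)^{1-\epsilon}=o(d)$.

The event $\mathcal A=\{\max_{t\le n+1}m_t^2>q_0\}$ has the same probability under the true and clipped laws. By (13), $\mathbb P_0(\mathcal A)\le e^{-cd}$. Data processing gives $\bar{\mathbb P}(\mathcal A)\le(I_n+\log2)/(cd)=o(1)$. Successful recovery implies $\mathcal A$, so $n_\star>n$. ∎

## E Matching optimizers

For fixed $j,k$ and $\lambda_k>0$,

$$\mathbb E[\zeta_k^2z^{2j}]\le C\lambda_k^2\log^j(e/\lambda_k). \tag{14}$$

To see this, split at $z^2=C\log(e/\lambda_k)$, and use Cauchy–Schwarz with $\|\zeta_k\|_4\le\|h_k\|_4$ on the tail.

### E.1 First-order signal

**Proposition 8.** *If $\lambda_1\ge d^{-C}$ and $R\le d/2$, then $n_\star\le d\,\lambda_1^{-2}\big(\log(d/R)+C'\big)$.*

*Proof.* Write $\lambda=\lambda_1$ and $\chi=\zeta_1(\rho)/\lambda$. Then $\mathbb E\chi^2=1$ and $\mathbb E\chi z=\lambda$. By (14), $\omega:=\mathbb E\chi^2z^2\le C\log d$.

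Initialize the first adapter $(B,A)$ with independent $\mathcal N(0,1/d)$ entries. With step $\gamma=\lambda/d$, make the simultaneous updates

$$B\leftarrow B+\gamma\chi\,XA^\top,\qquad A\leftarrow A+\gamma\chi\,B^\top X.$$

Put $h=\lambda^2/d$ and $\Gamma_t=(1+h)^t$. Stop at the first $T$ with $\Gamma_T\ge d/R$. Then $T\le(\log(d/R)+C)/h$.

*Moments.* Each linear combination $u_t\in\mathbb R^{2d}$ of the columns of $\binom B{A^\top}$ obeys

$$u_t=(I+\gamma\chi_t\tilde X_t)\,u_{t-1},\qquad\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Let $e=(a,b)/\sqrt2$. For a start $u_0$ independent of the samples, put $Y_t=\mathbb E(e\cdot u_t)^2$ and $S_t=\mathbb E|u_t|^2$. Since $X-zW_\star$ is independent of $(z,\rho)$, the process $e\cdot u_t/\Gamma_t$ is a martingale, and

$$Y_{t+1}\le(1+h)^2Y_t+\frac hd(\omega Y_t+S_t),\qquad S_{t+1}\le\Big(1+h+\frac{h\omega}d\Big)S_t+2hY_t.$$

Thus $Y_t+S_t/d$ grows by a factor of at most $(1+h)^2(1+Ch\log d/d)$ per step. With $E_0=Y_0+S_0/d$, we obtain for $t\le T$

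$$Y_t\le2\Gamma_t^2E_0,\qquad S_t\le2\Gamma_tS_0+8\Gamma_t^2E_0. \tag{15}$$

Let $\Phi$ be the product of the $T$ update matrices, and take $u_0=e$. By (15), the martingale has final variance at most

$$\frac hd\sum_{t<T}\frac{\omega Y_t+S_t}{\Gamma_t^2}\le\frac{C\log^2d}d.$$

Hence $e^\top\Phi e\ge\Gamma_T/2$ with probability $1-o(1)$.

*Weak recovery.* Let $\Theta$ be the initial $2d\times R$ matrix, and take $u_0=\Theta\Theta^\top e/|\Theta^\top e|$. Then $u_0=\alpha e+u^\perp$, where $d\alpha^2$ is chi-squared with $R$ degrees of freedom and $u^\perp\sim\mathcal N(0,(I-ee^\top)/d)$ is independent of $\alpha$. So $S_0\le3$ and $E_0\le4R/d$, and (15) gives $S_T\le Cd/R$.

Given $\Phi$ and $\alpha$, the variable $e\cdot u_T$ is Gaussian with mean $\alpha\,e^\top\Phi e$. Any Gaussian $Y$ with nonzero mean satisfies $\mathbb P(|Y|\le\epsilon|\mathbb EY|)\le C\epsilon$. So with probability at least $1-\eta/2$, both $|e\cdot u_T|\ge c\sqrt{d/R}$ and $|u_T|\le C\sqrt{d/R}$. On this event, orthonormal bases $U,V$ for the columns of $B$ and $A^\top$ satisfy $\max(|U^\top a|,|V^\top b|)\ge c'$.

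*Refinement.* Let $\bar X$ be the average of $\chi X$ over $n_1=C_1d/\lambda^2$ fresh samples. Then

$$\mathbb E\|\bar X-\lambda ab^\top\|_{\rm op}\le\sqrt{\omega/n_1}+C\sqrt{d/n_1},$$

which is an arbitrarily small multiple of $\lambda$ for large $C_1$. Observe $U^\top\bar X$ and $\bar XV$, and keep the one with the larger operator norm. Its leading singular vector in $\mathbb R^d$ is close to $\pm b$ or $\pm a$, respectively. Multiplying a second such average, or its transpose, by this vector gives the other factor. For large $C_1$, the required accuracy holds with total failure probability at most $\eta$. ∎

### E.2 Signal of any order

**Proposition 9.** *For fixed $k\ge1$ with $\lambda_k>0$, and $1\le R\le d$,*

$$n_\star\le C\,d\,\lambda_k^{-2}\big[(d/R)^k+\log^k(e/\lambda_k)\big].$$

*Proof.* Fix $U$ with $R$ orthonormal columns. With probability at least $1-\eta/4$, we have $\alpha:=|U^\top a|\ge c\sqrt{R/d}$. Put $w_\star=(U^\top a)b^\top/\alpha$.

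For a unit rank-one matrix $w\in\mathbb R^{R\times d}$, the Gaussian $\langle U^\top X,w\rangle$ has correlation $\alpha\langle w,w_\star\rangle$ with $z$. Therefore the statistic $\zeta_k(\rho)\,h_k(\langle U^\top X,w\rangle)$ has mean $\lambda_k^2\alpha^k\langle w,w_\star\rangle^k$. By (14), its second moment is at most $C\lambda_k^2(1+\alpha^{2k}\log^k(e/\lambda_k))$.

Take an $\epsilon$-net of these matrices with at most $(C/\epsilon)^{2d}$ points. For each point, estimate the mean by the median of $C_\epsilon d$ block averages. With the stated sample size, Chebyshev's inequality makes each block accurate to $\epsilon\lambda_k^2\alpha^k$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability $1-o(1)$.

The point with the largest absolute estimate then satisfies $|\langle w,w_\star\rangle|^k\ge1-C\epsilon$, so its right factor is close to $\pm b$. Repeat with $XV$ to estimate $\pm a$, and take $\epsilon$ small. ∎

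### E.3 Proofs of Theorem 1(2) and Theorem 2

Successful recovery forces $m_{n+1}^2\ge1$. Theorem 1(1), which App. C proves for all sketching algorithms, therefore excludes any sequence of instances with $n_\star\Lambda(r)/d\to0$. This is the lower bound in Theorem 1(2).

By (5), some index $k\le K$ contributes at least $\Lambda(R)/(2K)$ to (4), and its coefficient satisfies $\lambda_k\ge d^{-C}$. Proposition 8 gives the upper bound if $k=1$, and Proposition 9 gives it if $k\ge2$.

Theorem 2(1) follows from App. D and Proposition 8. In Theorem 2(2) we have $r\le2R$ and $\Lambda(r)=\Theta((R/d)^{k_\star})$. The claim follows from Proposition 9 and Theorem 1(2), after decreasing $\kappa$ if necessary. ∎

## F Overtraining: proofs of Theorem 3 and Corollary 4

### F.1 Coefficients of the residual

Put $\delta=1-\mu$. Write $\mathbb E_\delta$ for expectation when $\rho\sim\mathcal N(\delta z+\sigma(z),s^2)$. Note that $\lambda_j$ is the supremum of $\mathbb E_\delta[h_j(z)F(\rho)]/\|F(\rho)\|_2$ over square-integrable $F$, or equivalently over bounded $F$.

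Since $\mathbb E_\delta[z\rho]=\delta$, we have $\lambda_1\ge c\delta$.

Given $z$, the chi-squared divergence of the law of $\rho$ at parameter $0$ from its law at parameter $\delta$ is $e^{\delta^2z^2/s^2}-1$. For $\delta\le s/2$, $j\le k$ and bounded $F$, Cauchy–Schwarz gives

$$\big|\mathbb E_\delta[h_jF]-\mathbb E_{\delta=0}[h_jF]\big|^2\le\mathbb E\big[h_j^2\,(e^{\delta^2z^2/s^2}-1)\big]\,\mathbb E_\delta F^2\le C\delta^2\,\mathbb E_\delta F^2.$$

For $j<k$ the expectation at $\delta=0$ vanishes, so $\lambda_j\le C\delta$. This bound is trivial for $\delta>s/2$. For $j=k$, choose a bounded $F$ whose expectation at $\delta=0$ is positive. The display then gives $\lambda_k\ge c$ for $\delta\le\delta_0$, where $\delta_0>0$ is a constant.

Together with $\lambda_j\le1$, these bounds show that, uniformly in $\mu\in[0,1]$ and $R\le d/2$,

$$\Lambda(R)=\Theta\big(\delta^2+(R/d)^k\big)=\Theta\big(d/N(\mu)\big). \tag{16}$$

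### F.2 The plateau

By (16), $\Lambda(r)\le Cd\log^kd/N(\mu)$. Theorem 1(1), with $\kappa$ decreased if necessary, shows that $m_t^2=o(1)$ throughout the first $N(\mu)/\log^{k+1}d$ steps, with probability $1-o(1)$.

On a test input, $f(X)-\mu z$ is a function of the current sketch $G$. It must approximate $F(z)=\delta z+\sigma(z)$. The Hermite expansion of $F$ gives $\operatorname{Var}\mathbb E[F(z)\mid G]\le m_t^2\operatorname{Var}F(z)$. Therefore

$$\mathcal R\ge(1-m_t^2)\operatorname{Var}F(z)\ge(1-m_t^2)\operatorname{Var}\sigma(z),$$

which proves Theorem 3(1).

### F.3 Reaching small risk

Theorem 1(2) and (16) recover $\pm W_\star$ to any fixed accuracy from $O(N(\mu)\log d)$ samples. At $R=d$, Proposition 9 does so from $O(d)$ samples, using degree $k$ if $\delta\le\delta_0$ and degree $1$ otherwise.

For each sign of $\hat W=\pm\hat a\hat b^\top$, set $B_1A_1=\delta\hat W$ and $B_2A_2=\hat W$. By the Hermite expansion of $\sigma$, the risk of the correct sign tends to zero as $\langle\hat W,W_\star\rangle\to1$, uniformly in $\mu$. Evaluate each of the two students on $d$ fresh samples, and keep the one with the smaller mean squared error. The squared errors have bounded variance, so both losses are estimated within $o(1)$ with probability $1-o(1)$. This proves Theorem 3(2) and 3(3). ∎

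### F.4 Squared labels

With $\sigma(z)=z^2$ and squared labels, the residual is $\rho=y^2-\mu z$. It has a bounded second moment, and

$$\mathbb E[z\rho]=2\,\mathbb Ez^4-\mu\ge5.$$

Hence $\lambda_1\ge c$ for all $\mu\in[0,1]$. Proposition 8 recovers $\pm W_\star$ from $O(d\log(d/R))$ samples. The second stage is the sign test of F.3 on the original labels. This proves Corollary 4. ∎
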